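\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}

\title[The Pinsker problem for large alphabets]{A solution of the Pinsker problem on information and variation for large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the exact maximum of the mutual information between an $N$-valued random variable and an arbitrary one, given their variational distance $\tau$ from independence, provided that $N$ is larger, or $\tau$ is smaller, than an absolute constant. The extremal pair changes its form near $N\tau=4$ and again near $N\tau=5.56$. For every prescribed distribution on $N$ letters and every $\tau$, we also express the maximum as a linear program with at most $N^2$ variables.
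\end{abstract}

\maketitle

\section{Introduction}

For a random variable $X$ with finitely many values and an arbitrary random variable $Y$, define the variation
$$\tau(X,Y)=\tfrac12\|P_{XY}-P_X\times P_Y\|_1 .$$
The problem of Pinsker \cite{Pin05} is to bound the mutual information by the variation. The optimal bounds are
$$I_P(\tau)=\sup\{I(X;Y):P_X=P,\ \tau(X,Y)\le\tau\},\qquad I_N(\tau)=\sup_P I_P(\tau),$$
where $P$ runs over the distributions on $N\ge2$ letters. Estimates, asymptotics and special cases of this problem and its generalizations were obtained by Prelov \cite{Pre07,Pre09,Pre10} and by Prelov and van der Meulen \cite{PM08}. The entropy inequality conjectured in \cite{Pre10} and proved by Huang and Xue \cite{HX23} comes from this line of work. Bounds for $I_N$ are also the usual way to pass from variational secrecy to strong secrecy, following Csisz\'ar \cite{Csi96}.

Logarithms are natural and $h$ is the binary entropy. We have $I_N(\tau)=\log N$ for $\tau\ge1-1/N$. In the remaining range the standard estimate is the following consequence of Zhang's entropy inequality \cite{Zha07}; see \cite[Proposition 1]{Pre07}, and \cite{AS19} for its extension to conditional entropy.

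\begin{thm}[Zhang, Prelov, 2007]\label{thm:old}
For $0<\tau\le1-1/N$,
$$I_N(\tau)\le h(\tau)+\tau\log(N-1).$$
\end{thm}

We compare two constructions. In the \emph{erasure pair}, $X$ is uniform, $Y=X$ with probability $\tau N/(N-1)$, and $Y$ is an erasure symbol otherwise. Its variation is $\tau$ and its information is $c_N\tau$, where
$$c_N=\frac{N\log N}{N-1}.$$
In a \emph{two-level pair}, $X$ has $M=N-k$ letters of probability $\alpha/M$ and $k$ letters of probability $(1-\alpha)/k$. On the first group $Y=X$. On the second group $Y=X$ with probability $\alpha$, and otherwise $Y$ is a uniformly chosen letter of that group. Put
$$\psi(r)=\Big(1+\frac1r\Big)\log(1+r),\qquad\psi(0)=1.$$
The variation and the information of this pair are
$$T(M,\alpha)=2\alpha-\Big(1+\frac1M\Big)\alpha^2,\qquad
S(M,k,\alpha)=\alpha\log\frac M\alpha+\alpha(1-\alpha)\psi\Big(\frac{k\alpha}{1-\alpha}\Big).$$
Write $S_{N,k}(\tau)=S(N-k,k,\alpha)$, where $\alpha$ is the smaller root of $T(N-k,\alpha)=\tau$.

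\begin{thm}\label{thm:main}
There is an absolute constant $\delta_0>0$ such that, whenever $N\ge2$, $0<\tau\le1-1/N$ and $\min(\tau,1/N)\le\delta_0$,
\begin{equation}\label{eqn:main}
I_N(\tau)=\max\Big\{c_N\tau,\ \max_k S_{N,k}(\tau)\Big\}.
\end{equation}
Here $k$ runs over the integers $1\le k\le N-1$ for which the root $\alpha$ is real.
\end{thm}

Thus \eqref{eqn:main} holds, with no error term, for all $0<\tau\le 1-1/N$ if the alphabet is large, and for all alphabets if $\tau$ is small. The proof gives no numerical value of $\delta_0$, and we do not know whether \eqref{eqn:main} holds when $\min(\tau,1/N)>\delta_0$.

To identify the extremal pair, let
$$f(q,t)=\log(1-q)+\psi(tq/2)-\log(t/2),\qquad f(t)=\max_{0\le q<1}f(q,t).$$
The maximum is attained at a single point $q(t)$, and $f(t)$ has a single zero $t_*\in(2e,6)$; see Section \ref{sec:red}. Numerically $t_*\approx5.56$.

\begin{cor}\label{cor:phases}
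For every $\varepsilon>0$ there is $\delta>0$ such that the following holds whenever $0<\tau\le1-1/N$ and $\min(\tau,1/N)\le\delta$.
\begin{enumerate}
\item[(i)] If $N\tau\le4-\varepsilon$, then $k=1$ is optimal. Thus one can take $Y=X$, and
$$I_N(\tau)=h(\alpha)+\alpha\log(N-1),\qquad
\alpha=\frac{N-1}N\Big(1-\sqrt{1-\tfrac{N}{N-1}\tau}\Big).$$
\item[(ii)] If $4+\varepsilon\le N\tau\le t_*-\varepsilon$, then a two-level pair with $|k/N-q(N\tau)|\le\varepsilon$ is optimal. Neither $k=1$ nor the erasure pair is optimal.
\item[(iii)] If $N\tau\ge t_*+\varepsilon$, then $I_N(\tau)=\dfrac{N\log N}{N-1}\,\tau$.
\end{enumerate}
\end{cor}

In particular, the bound in Theorem \ref{thm:old} is too large by a factor tending to $2$ when $\tau\to0$ and $N\tau$ stays bounded.

For a prescribed distribution, Rassouli and G\"und\"uz \cite{RG18} showed, in a more general setting, that $I_P(\tau)$ is the value of a linear program of exponential size. The next result, which has no restriction on $N$ or $\tau$, reduces the size to quadratic.

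\begin{thm}\label{thm:fixed}
Let $P=(p_1,\dots,p_N)$ with $0<p_1\le\dots\le p_N$, and let $\tau\ge0$. For $1\le i,j\le N$ put $a_{ij}=\sum_{x\le j,\,x\ne i}p_x$. Then $I_P(\tau)$ is the maximum of $\sum_{i,j}w_{ij}a_{ij}\psi(a_{ij}/p_i)$ over all $w_{ij}\ge0$ such that
$$\sum_{i,j}w_{ij}\le1,\qquad\sum_{i,j}w_{ij}a_{ij}\le\tau,\qquad
\sum_jw_{xj}a_{xj}=p_x\sum_{i\ne x,\ j\ge x}w_{ij}\quad(1\le x\le N).$$
\end{thm}

For Theorem \ref{thm:main} we study the set on which the joint distribution vanishes. The two constructions then resemble the quasi-clique and the quasi-star of Ahlswede and Katona \cite{AK78}. The plan of the proof is that of the stability method in extremal graph theory \cite{Sim68}: a counterexample must be close to one of the constructions, and near each of them we prove an exact inequality. The erasure pair and the case $k=1$ are familiar examples. For the problem restricted to $Y=X$, see Harremo\"es and Tops\o e \cite{HT01}.

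\section{Proof of Theorem \ref{thm:fixed}}

A \emph{scheme} consists of a distribution $P=(p_x)$ on at most $N$ letters, with all $p_x>0$, and of finitely many indices $y$. Each $y$ carries a weight $w_y>0$, a letter $i(y)$ and a nonempty set of letters $A_y\not\ni i(y)$. We require
\begin{equation}\label{eqn:bal}
\sum_yw_y\le1,\qquad\sum_{y:\,i(y)=x}w_yP(A_y)=p_x\sum_{y:\,x\in A_y}w_y\quad\text{for all }x.
\end{equation}
Let $Q_{A,i}$ be obtained from $P$ by moving all the mass of $A$ to $i$. By \eqref{eqn:bal}, the posteriors $Q_{A_y,i(y)}$ with probabilities $w_y$, together with the posterior $P$ with the remaining probability, have mean $P$. So a scheme defines a pair $(X,Y)$, whose variation and information are
\begin{equation}\label{eqn:scheme}
\tau=\sum_yw_yP(A_y),\qquad I=\sum_yw_yP(A_y)\,\psi\big(P(A_y)/p_{i(y)}\big).
\end{equation}

It suffices to consider schemes. This is the extreme point argument of \cite{RG18}, which here takes an explicit form. Given a posterior $Q\ne P$, choose $i$ with probability proportional to $(Q(i)-p_i)_+$. Independently, put each $x$ in $A$ with probability $(1-Q(x)/p_x)_+$. Then $Q_{A,i}$ has mean $Q$, and $P(A)$ has mean $\frac12\|Q-P\|_1$. Splitting every posterior in this way preserves the variation and, by convexity of relative entropy, does not decrease the information.

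Hence $I_P(\tau)$ is the value of a linear program with one variable for each pair $(A,i)$. By duality there are $c,K\ge0$ and real numbers $\phi_x$ such that
$$V(A,i):=P(A)\psi\big(P(A)/p_i\big)+\sum_{x\in A}p_x(\phi_x-\phi_i-K)\le c\qquad(i\notin A),$$
with equality for the pairs used in an optimal scheme. Let $\rho(s)=e^s-1-s$. Then
$$V(A,i)=\max_s\Big\{\sum_{x\in A}p_x(\phi_x+s+1-K)-p_i\rho(\phi_i+s)\Big\},$$
and the unique maximizer is $s=\log(1+P(A)/p_i)-\phi_i$. Maximizing first over $A$, we obtain for all $i$ and $s$
\begin{equation}\label{eqn:dual}
\sum_xp_x(\phi_x+s+1-K)_+-p_i\tilde\rho(\phi_i+s)\le c,
\end{equation}
where $\tilde\rho(s)=\rho(s)+(s+1-K)_+$.

Let $(A,i)$ be used and let $s$ be its maximizer. Then \eqref{eqn:dual} is an equality and $\phi_i+s>0$. No $x\ne i$ satisfies $\phi_x+s+1-K=0$. Otherwise, adding or deleting $x$ would give a set $A'$ with the value $c$ at $s$ but with a different maximizer, so that $V(A',i)>c$. Therefore
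\begin{equation}\label{eqn:thr}
A=\{x\ne i:\phi_x>K-1-s\}.
\end{equation}
Moreover, $p_x\le p_i$ implies $\phi_x\ge\phi_i$. Indeed, if $\phi_x<\phi_i$, take $s'=\max(s,-\phi_x)$. Then $s'\ge s$ and $0\le\phi_x+s'<\phi_i+s$. Since $\tilde\rho$ is nonnegative and strictly increasing on $[0,\infty)$, the pair $(x,s')$ violates \eqref{eqn:dual}.

By \eqref{eqn:bal}, every $j\in A$ is itself the second entry of a used pair. So $\phi_x\ge\phi_j$ for all $x\le j$. Now \eqref{eqn:thr} shows that $A=\{1,\dots,\max A\}\setminus\{i\}$, which proves Theorem \ref{thm:fixed}.

\begin{rem}\label{rem:mono}
Multiplying all the weights of a scheme by $s\in(0,1)$ multiplies both $I$ and $\tau$ by $s$. Hence $I_N(\tau)/\tau$ is nonincreasing in $\tau$.
\end{rem}

\section{Reduction of Theorem \ref{thm:main} to two cases}\label{sec:red}

Put $b(r)=r^{-1}\log(1+r)$, $b(0)=1$, and $\eta(r)=\psi(r)-\log r$. We have
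$$\psi'(r)=\int_0^1\frac{s\,ds}{1+rs},\qquad r\psi'(r)=1-b(r),\qquad\psi(r)-b(r)=\log(1+r).$$
So $\psi$ is increasing and concave, $\psi'\le1/2$, and both $b$ and $\eta$ decrease to $0$. With $\log_+=\max(\log,0)$, it follows that for $R,s>0$
\begin{align}
\psi(rs)&\le\psi(r)+\log_+s,\label{eqn:psi1}\\
\psi(r)&\le\log(r+R)+\eta(R).\label{eqn:psi2}
\end{align}
The function $f(q,t)$ is strictly concave in $q$ and strictly decreasing in $t$. Since $f(0,2e)=0$ and $\partial_qf(0,t)=t/4-1$, we have $f(2e)>0$. From $\psi(r)\le1+r/2$ we get $f(6)\le\frac32-\log\frac92<0$. This gives the zero $t_*\in(2e,6)$.

From now on $t=N\tau$. Let $\tau\to0$ with $t\le6$. Uniformly for real $0\le k\le N$ and $1/5\le M\le N$, the smaller root of $T(M,\alpha)=\tau$ is $\alpha=\tau/2+O(\tau^2)$, and
\begin{equation}\label{eqn:asy}
\frac2\tau S(M,k,\alpha)=\log\frac{2M}\tau+\psi\Big(\frac{k\tau}2\Big)+o(1).
\end{equation}
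In particular, for $1\le k\le N-1$,
\begin{equation}\label{eqn:asy2}
S_{N,k}(\tau)/\tau=\log N+\tfrac12f(k/N,t)+o(1).
\end{equation}

Let $\Lambda_N(\tau)$ be the right side of \eqref{eqn:main}. The two constructions give $I_N\ge\Lambda_N$. We shall show that there is no sequence of schemes with
\begin{equation}\label{eqn:counter}
\tau\to0,\qquad t\le6,\qquad I>\Lambda_N(\tau),
\end{equation}
where $N\ge2$ may vary along the sequence. This implies Theorem \ref{thm:main}. Indeed, $\Lambda_N$ is increasing on $(0,1/4]$, so we obtain \eqref{eqn:main} for all small $\tau$ with $t\le6$. For large $N$, \eqref{eqn:asy2} and $f(6)<0$ then give $I_N(6/N)=6c_N/N$. By Remark \ref{rem:mono},
\begin{equation}\label{eqn:linear}
I_N(\tau)=c_N\tau\qquad\text{for }6/N\le\tau\le1-1/N.
\end{equation}

So assume \eqref{eqn:counter}. All limits refer to this sequence, we pass to subsequences freely, and inequalities are asserted for its sufficiently late terms.

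We represent a scheme by a diagram. Letters $x$ are \emph{rows}, indices $y$ are \emph{columns}, and the \emph{cell} $(x,y)$ has area $p_xw_y$. For a set $\cC$ of columns, to be chosen later, let
$$D=\{(x,y):x\in A_y\}\cup\{(i(y),y):y\in\cC\},$$
and let $m$ be its area. Rows that miss $D$ are discarded. The lengths and areas of the columns and rows of $D$ are
$$a_y=\sum_{x:\,(x,y)\in D}p_x\le1,\qquad u_x=\sum_{y:\,(x,y)\in D}w_y\le1,\qquad\mu_y=w_ya_y,\qquad\mu_x=p_xu_x.$$
By \eqref{eqn:bal}, $\mu_x=\sum_{i(y)=x}\mu_y$. We regard $\mu$ as a measure on the columns and define
$$v_y=u_{i(y)},\qquad n_y=1/\mu_{i(y)},\qquad r_y=a_yv_yn_y=a_y/p_{i(y)}.$$
The integral of $n$ is the number of rows. Together with \eqref{eqn:scheme}, this gives
\begin{equation}\label{eqn:diagram}
I=\int_{\cC}\log r\,d\mu+\int_{\cC^c}\psi(r)\,d\mu,\qquad
\tau=m-\int_{\cC}\frac{d\mu}r,\qquad\int n\,d\mu\le N.
\end{equation}

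Let $(\bx,\by)$ be a random cell of $D$, chosen with probability $\bP$ proportional to area. Under $\bP$ and $\bE$, the function $u$ is evaluated at $\bx$, and $a,v,n,r$ are evaluated at $\by$. Then $u$ and $v$ have the same law. With $\Theta_{xy}=a_yu_x/m$, the mutual information of $\bx$ and $\by$ is therefore
\begin{equation}\label{eqn:J}
J=-\bE\log\Theta=-\bE\log(av/m).
\end{equation}

\begin{lem}\label{lem:cases}
Assume \eqref{eqn:counter} and take $\cC=\emptyset$. Along a subsequence, one of the following holds:
\begin{enumerate}
\item[(E)] $t\to t_0\ge t_*$ and $J\to0$;
\item[(T1)] $t\to0$;
\item[(T2)] $t\to t_0>0$ and $\bP(a>\frac12,\ v>\frac12)\ge\frac12-o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $t\to t_0>0$, so that $N\asymp1/\tau$. Here $m=\tau$, and by \eqref{eqn:asy2}
\begin{equation}\label{eqn:lower}
I/\tau\ge\log N+\tfrac12\max(f(t_0),0)-o(1).
\end{equation}
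Since $\sum w_y\le1$ and $\sum p_x\le1$, we have $\bP(a\le s\tau)\le s$ and $\bP(v\le s\tau)\le s$. Thus $\log_+(\tau/a)$ and $\log_+(\tau/v)$ are uniformly integrable.

Let $B=\{av<\tau^{17/10}\}$. Apply \eqref{eqn:psi2} with $R=\tau^{-1/10}$ off $B$, where $r+R\le av(n+\tau^{-9/5})$. Apply it with $R=1$ on $B$, where $r+1\le\max(av,\tau^2)(n+\tau^{-2})$. Jensen's inequality for $\log(n+\tau^{-9/5}+\tau^{-2}\one_B)$ then gives
\begin{equation}\label{eqn:crude}
\frac I\tau\le\log N-J+\bE\Big[\one_B\Big(\eta(1)+\frac1t+\log_+\frac\tau a+\log_+\frac\tau v\Big)\Big]+o(1).
\end{equation}
Hence $J=O(1)$. As $\bE\Theta\le1$, also $\bE|\log\Theta|=O(1)$.

By the pigeonhole principle there is $\theta\in[\tau^{3/5},\tau^{2/5}]$ such that
$$\bP\big(|\log(u/\theta)|\le\sqrt{\log N}\big)\to0.$$
Then $E_1=\{u>\theta\}$ coincides with $\{a<\tau/\theta\}$ up to probability $o(1)$. Let $E_2=E_1^c$ and $\varphi_j=\bP(E_j)$. The chain rule and Fano's inequality give
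$$J=h(\varphi_1)+\varphi_1I(\bx;\by\mid E_1)+\varphi_2I(\bx;\by\mid E_2)-o(1).$$
The relative entropy of the law of $\bx$ given $E_1$ and $\by=y$, with respect to its law given $E_1$, is nonnegative and is at least
\begin{equation}\label{eqn:cond}
\log(\varphi_1\tau/a_y)+\bE[\log(1/u)\mid E_1,\ \by=y].
\end{equation}
So it is at least $\log_+(\varphi_1\tau/a_y)$. Argue likewise on $E_2$, with rows and columns interchanged. By uniform integrability,
$$J\ge h(\varphi_1)+\bE\log_+(\varphi_1\tau/a)+\bE\log_+(\varphi_2\tau/v)-o(1).$$
With $a^*=\max(a,\varphi_1\tau)$ and $v^*=\max(v,\varphi_2\tau)$, this reads
\begin{equation}\label{eqn:blob}
\bE\log(a^*v^*)\le\log\tau-h(\varphi_1)+o(1).
\end{equation}

Let $\varphi=\lim\min(\varphi_1,\varphi_2)$. Put $U=\{a<\tau/\theta\}$ if $\varphi_1\le\varphi_2$, and $U=\{v\le\theta\}$ otherwise. Then $\bP(U)\to\varphi$. Off $U$ we have $\max(a,v)\ge\tau^{3/5}$ and $a^*v^*\ge\tau^{8/5}/2$.

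\textbf{Case I:} $\varphi=0$. Since $B\subset U\cup\{\min(a,v)<\tau^{11/10}\}$, we have $\bP(B)\to0$. Now \eqref{eqn:lower} and \eqref{eqn:crude} give $J\to0$ and $f(t_0)\le0$. This is (E).

\textbf{Case II:} $\varphi>0$. Put $r^*=\varphi_1\varphi_2\tau^2n$ and $s^*=a^*v^*/(\varphi_1\varphi_2\tau^2)\ge1$. By \eqref{eqn:psi1} and \eqref{eqn:psi2},
\begin{equation}\label{eqn:split}
\psi(r)\le\begin{cases}\psi(r^*)+\log s^*&\text{on }U,\\
\log(a^*v^*)+\log(n+2\tau^{-9/5})+\eta(\tau^{-1/5})&\text{off }U.\end{cases}
\end{equation}
Let $q=\lim N^{-1}\int_Un\,d\mu$. Using \eqref{eqn:blob}, and Jensen's inequality in $n$ on $U$ and on $U^c$, we find
$$\limsup\,(I/\tau-\log N)\le W(\varphi):=(1-\varphi)\log(1-q)+\varphi\,g(1-\varphi),$$
where $g(s)=\psi(qt_0s)-\log(t_0s)$. By \eqref{eqn:lower}, $q<1$. The derivative $g'(s)=-b(qt_0s)/s$ is negative and increasing, so $W$ is strictly convex on $[0,1/2]$. Also $W(0)\le0$ and $W(1/2)\le f(t_0)/2$. Thus \eqref{eqn:lower} forces $\varphi=1/2$, and each estimate used to obtain $W$ loses only $o(1)$ in the mean.

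On $U$ the loss in \eqref{eqn:split} is at least $\int_1^{s^*}b(r^*s)\,ds/s$, and $\bE r^*=O(1)$. Hence $s^*\to1$ in probability on $U$. So for some $\epsilon\to0$ we have $a,v\le(1+\epsilon)\tau/2$ on $U$, up to probability $o(1)$. The event $\{a\le(1+\epsilon)\tau/2\}$ therefore has probability at least $\frac12-o(1)$. It lies in $\{a<\tau/\theta\}$, so it coincides with $E_1$ up to probability $o(1)$. On this event the first term of \eqref{eqn:cond} differs from its positive part by $o(1)$. The second term, which we discarded, must then have mean $o(1)$ there.

Thus $u\to1$ in probability on $E_1$, and in the same way $a\to1$ in probability on $E_2$. Each of $\{a>\frac12\}$ and $\{v>\frac12\}$ has probability at least $\frac12-o(1)$ and meets $U$ in probability $o(1)$. Since $\bP(U)\to\frac12$, we obtain (T2).
\end{proof}

We call (E) the erasure case, and (T1) and (T2) together the two-level case.

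\section{Proof of Theorem \ref{thm:main} in the erasure case}

Assume (E). We prove that $I\le c_N\tau$, contrary to \eqref{eqn:counter}. In this section $c$ denotes positive absolute constants, and
$$\langle s\rangle=\min(1,\log^2s),\qquad\Gamma(s)=s-1-\log s.$$

For any diagram let $\bQ$ be the product of the marginals of $\bP$. Then $J$ is the sum, over all cells, of the nonnegative numbers
$$J_{xy}=\bP_{xy}\log\frac{\bP_{xy}}{\bQ_{xy}}-\bP_{xy}+\bQ_{xy}.$$
On $D$ we have $\bQ_{xy}=\Theta_{xy}\bP_{xy}$. Hence
\begin{equation}\label{eqn:cell}
\frac{J_{xy}}{\bQ_{xy}}=1-\one_D\,\frac{1+\log\Theta_{xy}}{\Theta_{xy}}\ge c\,\langle\Theta_{xy}\rangle.
\end{equation}
So (E) implies that $au/m\to1$ in $\bQ$-probability. Under $\bQ$ the variables $a$ and $u$ are independent. Consequently there are numbers $a_0,u_0$ such that
\begin{equation}\label{eqn:conc}
a_0u_0=m,\qquad a/a_0\to1\ \text{ and }\ u/u_0\to1\ \text{ in probability}.
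\end{equation}

Now let $\cC$ be the set of columns with $r\ge\sqrt N$, and pass to the corresponding diagram. This changes all lengths, and the areas of all rows and columns, by factors $1+O(N^{-1/2})$. So \eqref{eqn:conc} remains true after adjusting $a_0$. We still have $r\ge\sqrt N$ on $\cC$ and $r<\sqrt N$ off $\cC$. Also $Nm\ge5$ and $m\asymp1/N$. Put
$$\xi=\frac{av}m,\qquad\nu=\frac{mn}N,\qquad
G=\one_{\{av\le m^{19/10}\}}\Big(\frac34+\log_+\frac{m^2}{av}\Big).$$

\begin{lem}\label{lem:geom}
Under \eqref{eqn:conc} and $m\to0$, we have $J\ge\bE G+c\,\bE\langle\xi\rangle$.
\end{lem}

\begin{proof}
Let $\bx',\by'$ be copies of $\bx,\by$, independent of each other and of $\by$. Then
$$\xi=\Theta_{\bx'\by}\,\Theta_{i(\by)\by'}/\Theta_{\bx'\by'},$$
and each of the three cells has law $\bQ$. So $\bE\langle\xi\rangle\le9\,\bE_{\bQ}\langle\Theta\rangle$, and it suffices to show $J\ge\bE G+c\,\bE_{\bQ}\langle\Theta\rangle$. We shall bound $G$ by a function of $a$ plus a function of $v$, so only the laws of $a$ and $u$ will matter. By the symmetry between rows and columns we may then assume $u_0\le\sqrt m\le a_0$. Note that $u_0\ge(1-o(1))m$, because $a\le1$.

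Consider the following sets of rows and of columns:
\begin{align*}
L_1&=\{u<e^{-1/10}m\},&L_2&=\{u\ge m^{1/3}\},\\
L_3&=\{a\le m\},&L_4&=\{m<a\le m^{4/5}\}.
\end{align*}
Their probabilities $l_1,\dots,l_4$ tend to $0$. We have
$$G\le\one_{\{a\le m^{4/5}\}}\Big(\frac{17}{20}+\log_+\frac ma\Big)+\Big(\log\frac mv-\frac1{10}\Big)_+.$$
For $a\le m^{4/5}$ this is immediate. If $a>m^{4/5}$ and $G>0$, then $v\le m^{11/10}$ and $G\le\frac34+\log_+(m^{6/5}/v)$, which suffices for small $m$. Writing $A=\bE\log_+(m/a)+\bE[\one_{L_1}\log(m/u)]$, we get
\begin{equation}\label{eqn:EG}
\bE G\le A-\tfrac1{10}l_1+\tfrac{17}{20}(l_3+l_4).
\end{equation}

We estimate the sum of the $J_{xy}$ over three disjoint sets of cells. Let $\cZ_1$ consist of the cells in a row of $L_1$ or a column of $L_3$. On $\cZ_1$,
$$\log\frac1\Theta-1\ge\one_{L_1}\Big(\log\frac mu-1\Big)+\one_{L_3}\Big(\log\frac ma-\one_{L_2}\Big).$$
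Indeed, $a,u\le1$, we have $\log(1/u)\ge1$ off $L_2$, and on $L_1\times L_3$ there is a spare term $\log(1/m)$. Therefore
\begin{align*}
\sum_{\cZ_1}J_{xy}&=\bQ(\cZ_1)+\bE\Big[\one_{\cZ_1}\Big(\log\frac1\Theta-1\Big)\Big]\\
&\ge(1-o(1))(l_1+l_3)+A-l_1-\min(l_2,l_3).
\end{align*}
On $\cZ_2=L_2\times\{a\ge\sqrt m/2\}$ we have $\Theta\to\infty$ uniformly. On $\cZ_3=\{e^{-1/10}m\le u\le2\sqrt m\}\times L_4$ we have $\Theta\le1/e$. By \eqref{eqn:cell} and \eqref{eqn:conc}, these sets contribute at least $(1-o(1))l_2$ and $(1-o(1))l_4$.

Let $\cZ$ be the union of the three sets. From $\min(l_2,l_3)\le\frac9{10}l_2+\frac1{10}l_3$ and \eqref{eqn:EG},
$$\sum_{\cZ}J_{xy}\ge\bE G+\Big(\frac1{20}-o(1)\Big)(l_1+l_2+l_3+l_4)\ge\bE G+\frac{\bQ(\cZ)}{21}.$$
It remains to apply \eqref{eqn:cell} to the cells outside $\cZ$.
\end{proof}

Let $\epsilon=c_N/N=c_N-\log N$. Since $r=N\xi\nu$, on $\cC$ we have
$$\log r+\frac{c_N}r-c_N=(1-\epsilon)\log(\xi\nu)+\epsilon\,\Gamma(N/r).$$
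The last term is $o(1)(\Gamma(\nu)+\langle\xi\rangle)$, uniformly on $\cC$. For $|\log\xi|,|\log\nu|\le1$ this follows from Taylor's formula. Otherwise $\Gamma(\nu)+\langle\xi\rangle\ge c(1+\log_+\nu)$, while $\Gamma(N/r)\le\sqrt N+\log(1/m)+\log_+\nu$.

Off $\cC$ we have $\psi(r)<\log N$, and hence $\psi(r)-c_N\le(1-\epsilon)(\psi(r)-\log N)$. Insert these estimates in \eqref{eqn:diagram}, add $\bE(1-\nu)\ge0$ and use \eqref{eqn:J}. This gives
\begin{equation}\label{eqn:erasure}
\frac{I-c_N\tau}{(1-\epsilon)m}\le-J+\bE[\one_{\cC^c}G_0]+o(1)\,\bE\langle\xi\rangle,
\end{equation}
where $G_0=\psi(s\nu)-\log s+1-\nu$ and $s=N\xi$.

We have three bounds for $G_0$ off $\cC$. First, if $|\log\xi|\le1$, then $G_0\le\psi(\sqrt N)-\log N+2<0$. Second, \eqref{eqn:psi2} with $R=\sqrt s$ gives $G_0\le s^{-1/2}+\eta(\sqrt s)$, which is $o(1)$ when $av>m^{19/10}$. Third, the tangent to $\psi$ at $3$ has slope less than $1/5$, whence $\psi(5\nu)\le\frac53\log4-1+\nu$. By \eqref{eqn:psi1} and $Nm\ge5$,
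$$G_0\le\frac53\log4-\log5+\log_+\frac5s\le\frac34+\log_+\frac{m^2}{av}.$$
Together these bounds give $\one_{\cC^c}G_0\le G+o(1)\langle\xi\rangle$. By Lemma \ref{lem:geom}, the right side of \eqref{eqn:erasure} is at most $0$. So (E) is impossible.

\section{Proof of Theorem \ref{thm:main} in the two-level case}

Assume (T1) or (T2). We prove that $I\le S_{N,k}(\tau)$ for some integer $1\le k\le N-1$. Put $\gamma=\sqrt{\tau/N}$, so that $\tau=\sqrt t\,\gamma$ and $\tau/\sqrt6\le\gamma\le\sqrt\tau$.

\medskip
\textbf{Step 1: long and short lines.} Start with $\cC=\emptyset$. Call a row or a column \emph{long} if its length exceeds a threshold $\theta$, and \emph{short} otherwise. Let $\pi_1=\sum_{x\text{ long}}p_x$ and $\pi_2=\sum_{y\text{ long}}w_y$, so that $\pi_j\le\tau/\theta$. Let $d$ be the area of the cells of $D$ whose row and column are both short. We can choose $\theta$ such that
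\begin{equation}\label{eqn:theta}
\theta\to0,\qquad\theta\ge\tau^{1/20},\qquad\pi_1,\pi_2=O(\gamma),\qquad d=O(\theta\gamma).
\end{equation}
Under (T1), take $\theta=t^{1/20}$ and use $d\le\tau$.

Under (T2), the rows of length greater than $\frac12$ have area at least $(\frac12-o(1))\tau$. So do the columns of length greater than $\frac12$, and the overlap has area at most $4\tau^2$. The rest of $D$ thus has area $d_0=o(\tau)$. Take $\theta=\max(d_0/\tau,\tau^{1/20})$. Then $d\le d_0\le\theta\tau$. The rows with $\theta<u\le\frac12$ have area at most $d_0+2\tau^2/\theta=O(\theta\tau)$. Hence $\pi_1=O(\tau)$, and likewise $\pi_2=O(\tau)$.

Put $R=\log(1/\theta)$ and divide the columns $y$ into four classes:
\begin{itemize}
\item $\cC$: both $y$ and $i(y)$ are long;
\item $U$: both are short and $r_y\le R$;
\item $Z_1$: exactly one of them is short;
\item $Z_2$: both are short and $r_y>R$.
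\end{itemize}
Pass to the diagram given by this $\cC$. Short rows and columns are unchanged. Let
$$\beta=\mu(\cC),\quad z_j=\mu(Z_j),\quad\Delta=\int_{\cC}\frac{d\mu}r,\quad\kappa=\int_Un\,d\mu,\quad n_Z=\int_{Z_1\cup Z_2}n\,d\mu.$$
The number $\kappa$ will play the role of $k$, but it need not be an integer.

Let $m_1$ and $m_2$ be the areas of the long rows and of the long columns in $D$, and let $C$ be the area of their intersection. Then $m_1+m_2=2\beta+z_1$ and $\beta\le m_j\le\beta+z_1$. Since $m=m_1+m_2-C+d$, we obtain
\begin{equation}\label{eqn:areas}
\tau=2\beta+z_1+d-C-\Delta,\qquad\mu(U)=\beta-C+d-z_2.
\end{equation}
Also $\Delta\le C\le\pi_1\pi_2=o(\tau)$, so $m\sim\tau$. Define
$$H=\sum_{x\text{ long}}\mu_x\log\frac1{u_x}+\sum_{y\text{ long}}\mu_y\log\frac1{a_y}.$$
The inequality $1/s-1\le s^{-1}\log(1/s)$ gives $0\le\pi_j-m_j\le H/\theta$. On $\cC$ it gives $1/r\le1/n+m\theta^{-2}\log(1/(av))$, because $n\ge1/m$. Therefore
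\begin{equation}\label{eqn:errors}
C\le\beta^2+O(\tau^{9/10})(z_1+H),\qquad\Delta\le\int_{\cC}\frac{d\mu}n+O(\tau^{9/10})H.
\end{equation}

\medskip
\textbf{Step 2: elimination of the lengths.} Put $\bar m=\max(\beta+z_1,\theta^{1/4}\gamma)$ and $\sigma=1-R^{-2}$. For a short column $y$, let $s_y$ be the fraction of its length that lies in short rows, and let
$$\omega_y=\frac1{a_y}\sum_{x\in A_y,\ x\text{ long}}p_x\log\frac1{u_x}\in[0,R].$$
Jensen's inequality gives $\omega_y\ge(1-s_y)\log_+((1-s_y)a_y/m_1)$. Hence
$$(1-s_y)\log_+(a_y/m_1)\le\omega_y+s_y,$$
where the left side is read as $0$ if $s_y=1$. So the quantity
$$\Phi_y=\sigma\omega_y+s_y\big(1+\psi(R)+\log_+(a_y/\bar m)\big)$$
satisfies
\begin{equation}\label{eqn:Phi}
\log_+\frac{a_y}{\bar m}\le\Phi_y+\frac1R,\qquad\min\Big(\sigma\log_+\frac{a_y}{m_1},\ \psi(R)\Big)\le\Phi_y.
\end{equation}
For a long column put $\Phi_y=\log a_y$. Define $\Phi_x$ for rows in the same way, with $m_2$ in place of $m_1$ in \eqref{eqn:Phi}, and let $\Sigma_y=\Phi_y+\Phi_{i(y)}$. With $n'=n+R/(\theta\bar m)$, we claim that
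\begin{equation}\label{eqn:pointwise}
\begin{aligned}
\log r&=\log n+\Sigma&&\text{on }\cC,\\
\psi(r)&\le\psi(m_1m_2n)+\Sigma&&\text{on }U,\\
\psi(r)&\le\log(\bar m^jn')+\Sigma+\eta(R)+2/R&&\text{on }Z_j.
\end{aligned}
\end{equation}
The first line is the definition of $r$. The second follows from \eqref{eqn:Phi}, since $r\le R$ on $U$ and $s\psi'(s)\le1-b(R)\le\sigma$ for $s\le R$. On $Z_2$ use $\psi(r)\le\log r+\eta(R)$ and \eqref{eqn:Phi}. On $Z_1$, if for instance $y$ is long, then $r+R\le a\max(v,\bar m)n'$, and we use \eqref{eqn:psi2} and \eqref{eqn:Phi}.

Next we estimate $\int\Sigma\,d\mu=\sum_y\mu_y\Phi_y+\sum_x\mu_x\Phi_x$. The long rows and columns contribute $-H$. The terms with $\omega$ contribute at most $\sigma H$. The remaining terms add up to
$$\sum p_xw_y\Big(2+2\psi(R)+\log\frac{\max(a_y,\bar m)\max(u_x,\bar m)}{\bar m^2}\Big),$$
where the sum is over the cells counted in $d$. By \eqref{eqn:theta}, $\max(a_y,\bar m)\le s_ya_y+O(\gamma)$, and likewise for $u_x$. On these cells $s_ya_y,s_xu_x\le\theta$, and $\sum p_xw_y(s_ya_y)(s_xu_x)\le d^2$. So the numerator has average at most $d+O(\theta\gamma+\gamma^2)=O(\theta\gamma)$. Since $\bar m^2\ge\theta^{1/2}\gamma^2$ and $\psi(R)=o(R)$, Jensen's inequality yields
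\begin{equation}\label{eqn:Sigma}
\int\Sigma\,d\mu\le-\frac H{R^2}+d\Big(\log\frac1\gamma-\frac R3\Big).
\end{equation}

\medskip
\textbf{Step 3: comparison with a two-level pair.} Let $M=\max(N-\kappa,N/5)$, and let $\alpha$ be the smaller root of $T(M,\alpha)=\tau$. Put
$$K=\frac{\partial_\alpha S(M,\kappa,\alpha)}{\partial_\alpha T(M,\alpha)},\qquad\lambda=\frac{9\alpha}{10M}\asymp\gamma^2.$$
The computation in Remark \ref{rem:calc} below gives
\begin{gather}
2K=\log\frac M\alpha+\log(1+\kappa\alpha)+o(1)=2\log\frac1\gamma+O(1),\label{eqn:K}\\
S(M,\kappa,\beta)-K\,T(M,\beta)\le S(M,\kappa,\alpha)-K\tau.\label{eqn:concave}
\end{gather}

We integrate the three lines of \eqref{eqn:pointwise}. We have $n\ge1/m$ and $Km\to0$. On $[1/m,\infty)$ the function $\log n+K/n$ is thus concave, with derivative $(1-o(1))/n$. As $\int_{\cC}n\,d\mu\le M-n_Z$, we get
$$\int_{\cC}\Big(\log n+\frac Kn\Big)d\mu\le\beta\log\frac M\beta+\frac{K\beta^2}M-(1-o(1))\frac\beta Mn_Z.$$
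On $U$ we bound $\psi$ by its tangent at $r_0=\kappa\beta/(1-\beta)=O(1)$. Let $\varrho=\psi(r_0)-r_0\psi'(r_0)=O(1)$. By \eqref{eqn:areas} and $m_1m_2\le(\beta+z_1/2)^2$,
\begin{align*}
\int_U\psi(m_1m_2n)\,d\mu&\le\varrho\,\mu(U)+\psi'(r_0)\kappa m_1m_2\\
&\le\beta(1-\beta)\psi(r_0)+\varrho(\beta^2-C+d-z_2)+\kappa\psi'(r_0)\Big(\beta+\frac{z_1}4\Big)z_1.
\end{align*}
On $Z_j$ we use $\log n'\le\lambda n'-\log(e\lambda)$, where $\lambda n'=\lambda n+o(1)$ by \eqref{eqn:theta}.

Add these estimates and \eqref{eqn:Sigma}, and subtract $K$ times the first identity in \eqref{eqn:areas}. The main terms form the left side of \eqref{eqn:concave}. The terms containing $C$ and $\Delta$ are
$$(K-\varrho)(C-\beta^2)+K\Big(\Delta-\int_{\cC}\frac{d\mu}n\Big)\le o(R^{-2})(z_1+H),$$
by \eqref{eqn:errors}, because $K\to\infty$ and $K,R=O(\log(1/\tau))$. The term $-H/R^2$ absorbs the error in $H$. We arrive at
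\begin{equation}\label{eqn:master}
I\le S(M,\kappa,\alpha)-\Pi_1z_1-\Pi_2z_2-\frac R4d+\Big(\frac{9\alpha}{10}-(1-o(1))\beta\Big)\frac{n_Z}M,
\end{equation}
where
$$\Pi_1=K-\log\frac{\bar m}{e\lambda}-\kappa\psi'(r_0)\Big(\beta+\frac{z_1}4\Big)-o(1),\qquad
\Pi_2=\varrho-\log\frac{\bar m^2}{e\lambda}-o(1).$$

\medskip
\textbf{Step 4: the signs of the coefficients.} We first check that
\begin{equation}\label{eqn:small}
z_1+z_2+d=o(\tau),\qquad\beta\sim\mu(U)\sim\alpha.
\end{equation}
By \eqref{eqn:areas}, only the first assertion needs proof.

Under (T1) we have $\bar m=\theta^{1/4}\gamma$, so $\Pi_j=jR/4+O(1)\to\infty$. The last term of \eqref{eqn:master} is $O(\tau)$, and $I>S_{N,1}(\tau)\ge S(M,\kappa,\alpha)-O(\tau)$ by \eqref{eqn:asy}. This gives \eqref{eqn:small}.

Under (T2) we have $\beta\ge(\frac12-o(1))\tau$, so $z_1+d=o(\tau)$ by \eqref{eqn:areas}. A short column with $a>2\pi_1$ has at least half of its area in short rows, and similarly for short rows with $u>2\pi_2$. So the part of $Z_2$ where $a>2\pi_1$ or $v>2\pi_2$ has measure at most $4d$. On the rest of $Z_2$ we have $n\ge R/(4\pi_1\pi_2)$. Hence $z_2\le4d+4\pi_1\pi_2N/R=o(\tau)$. In this case $\bar m\sim\alpha$ and $\Pi_j=O(1)$.

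In both cases \eqref{eqn:master} now gives
\begin{equation}\label{eqn:near}
\Lambda_N(\tau)<I\le S(M,\kappa,\alpha)+o(\tau).
\end{equation}
Put $r_1=\kappa\tau/2\le3$. Comparing with $S_{N,1}(\tau)$ through \eqref{eqn:asy}, we get $\log M+\psi(r_1)\ge\log(N-1)+1-o(1)$. As $e^{1-\psi(3)}>2/5$ and $N-1\ge N/2$, it follows that $M>N/5$. Thus $M=N-\kappa$ and $\kappa<4N/5$.

Under (T2), comparing \eqref{eqn:near} with $c_N\tau$ gives $\log(M/\alpha)+\psi(r_1)\ge2\log N-o(1)$. Since $M\le N$, this implies
$$\Pi:=\psi(r_1)+b(r_1)-\log(M\alpha)\ge b(3)-o(1)=\tfrac13\log4-o(1).$$
By \eqref{eqn:K}, \eqref{eqn:small} and the identities for $\psi$ at the start of Section \ref{sec:red},
$$\Pi_1=\tfrac12\Pi+\log\tfrac9{10}+o(1),\qquad\Pi_2=\Pi+\log\tfrac9{10}+o(1).$$
Both exceed $1/10$, because $\frac16\log4+\log\frac9{10}>0.12$. We have proved
\begin{equation}\label{eqn:final}
I\le S_{N,\kappa}(\tau)-\Pi_*(z_1+z_2)-\frac\tau{40N}n_Z,
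\end{equation}
where $\Pi_*\to\infty$ under (T1) and $\Pi_*=1/10$ under (T2). In either case $N\Pi_*\to\infty$.

\medskip
\textbf{Step 5: rounding.} For a short row $x$, let $\vartheta_x\in[0,1]$ be the fraction of $\mu_x=\sum_{i(y)=x}\mu_y$ that comes from columns in $U$. The rest comes from $Z_1\cup Z_2$. Summing over the short rows,
$$\kappa=\sum\vartheta_x,\qquad n_Z\ge\sum(1-\vartheta_x)\ge\lceil\kappa\rceil-\kappa,\qquad z_1+z_2\ge\sum(1-\vartheta_x)\mu_x.$$
By Remark \ref{rem:calc}, uniformly for real $0\le k\le9N/10$,
\begin{equation}\label{eqn:dk}
\frac{\partial}{\partial k}S_{N,k}(\tau)=\frac\tau{2N}\Big(\frac t2\psi'\Big(\frac{tk}{2N}\Big)-\frac N{N-k}+o(1)\Big).
\end{equation}

\textbf{Case I:} $\kappa<1$. Then every $\vartheta_x\le\kappa$, so $z_1+z_2\ge(1-\kappa)\mu(U)\ge(1-\kappa)\tau/3$. On the other hand, $S_{N,\kappa}(\tau)-S_{N,1}(\tau)=O((1-\kappa)\tau/N)$. Since $N\Pi_*\to\infty$, \eqref{eqn:final} gives $I\le S_{N,1}(\tau)$.

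\textbf{Case II:} $\kappa\ge1$. Under (T1) the derivative \eqref{eqn:dk} is negative, so again $I\le S_{N,1}(\tau)$. Under (T2) we have $N\to\infty$, and the derivative varies by $o(\tau/N)$ on $[\lfloor\kappa\rfloor,\lceil\kappa\rceil]$. If it is nonpositive on this interval, then $I\le S_{N,\lfloor\kappa\rfloor}(\tau)$. If not, it is at least $-o(\tau/N)$ there, and the last term of \eqref{eqn:final} gives $I\le S_{N,\lceil\kappa\rceil}(\tau)$.

Every case contradicts \eqref{eqn:counter}, and the proof of Theorem \ref{thm:main} is complete.

\begin{rem}\label{rem:calc}
Here are the computations behind \eqref{eqn:K}, \eqref{eqn:concave} and \eqref{eqn:dk}. They use only $\tau\to0$, $t\le6$, $0\le\kappa\le N$ and $N/10\le M\le N$. Since $(r\psi(r))'=1+\log(1+r)$,
$$\partial_\beta S(M,\kappa,\beta)=\log M+\log\Big(\frac1\beta+\frac\kappa{1-\beta}\Big)-2\beta\,\psi\Big(\frac{\kappa\beta}{1-\beta}\Big).$$
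As $\partial_\alpha T=2+O(\tau)$, this gives \eqref{eqn:K}. For $0<\beta\le2\tau$ we have $\kappa\beta\le12$. So $\partial_\beta^2S\le-c/\tau$ with an absolute constant $c>0$, whereas $K\partial_\beta^2T=O(\log(1/\tau))$. Thus $S-KT$ is concave on $[0,2\tau]$. It is stationary at $\alpha$, which gives \eqref{eqn:concave}. Finally, implicit differentiation with $M=N-k$ gives
$$\frac{\partial}{\partial k}S_{N,k}(\tau)=\alpha^2\psi'\Big(\frac{k\alpha}{1-\alpha}\Big)-\frac\alpha M+\frac{K\alpha^2}{M^2},$$
and \eqref{eqn:dk} follows.
\end{rem}

\section{Proof of Corollary \ref{cor:phases}}

By \eqref{eqn:linear} we may assume $t\le6$. It then suffices to compare the terms of \eqref{eqn:main} along sequences with $\tau\to0$.

Suppose $t\le4-\varepsilon$. Since $\psi'\le1/2$, \eqref{eqn:dk} shows that $S_{N,k}(\tau)$ decreases for $1\le k\le9N/10$. For $q\ge9/10$ we have
$$f(q,t)\le f(0,t)+\log(1-q)+q\le f(0,t)-1,$$
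while $f(1/N,t)\ge f(0,t)-\log2$. By \eqref{eqn:asy2}, $k=1$ is therefore the best choice. Along a subsequence either $t\to0$ and $f(0,t)\to\infty$, or $N\to\infty$ and $f(1/N,t)\ge1-\log2-o(1)$. In both situations $S_{N,1}(\tau)>c_N\tau$. Since $S(N-1,1,\alpha)=h(\alpha)+\alpha\log(N-1)$, this proves (i).

If $t\ge4$, then $N\to\infty$ and $c_N=\log N+o(1)$. For $4+\varepsilon\le t\le t_*-\varepsilon$, the difference $f(t)-\max(0,f(0,t))$ is bounded below by a positive constant. So (ii) follows from \eqref{eqn:asy2} and the strict concavity of $f(\cdot,t)$. For $t\ge t_*+\varepsilon$ we have $f(t)\le f(t_*+\varepsilon)<0$, and \eqref{eqn:asy2} gives (iii).

\end{document}
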